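# A Sharp Global Convergence Theory for the Dennis–El-Alem–Maciel Trust-Region Algorithms under Constraint Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, El-Alem, and Maciel proved that the first-order residual has limit inferior zero for a broad class of trust-region algorithms for equality constrained optimization, provided the Hessian and multiplier estimates are bounded. We strengthen their theorem. We assume that the problem functions are bounded, that their first derivatives are bounded and Lipschitz continuous, and that the constraint Jacobians have uniformly full rank at the iterates.

For the unmodified algorithms with bounded estimates, $O(\varepsilon^{-4})$ iterations bring the residual below $\varepsilon$, and the exponent cannot be lowered. If the null-space bases are uniformly well conditioned, the whole sequence of residuals tends to zero, although the penalty parameter may diverge. With bounded multipliers and Hessian estimates of size $O(M_k)$, where $M_k$ is nondecreasing, the original conclusion holds throughout the class if and only if $\sum M_k^{-3}=\infty$.

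We then impose a computable lower bound on the penalty parameter. Both kinds of estimates may now be $O(M_k)$, for any known nondecreasing sequence with $M_{k+1}/M_k\to1$ and $\sum M_k^{-1}=\infty$. This allows linear growth. The resulting iteration bounds agree with the sharp bounds of unconstrained minimization, and are $O(\varepsilon^{-2})$ for bounded estimates.

**Key Words:** Equality Constrained Optimization, Trust Regions, Global Convergence, Worst-Case Complexity, Augmented Lagrangian, Unbounded Hessian Estimates.

**AMS subject classifications.** 65K05, 90C30, 90C55, 90C60.

## 1. Introduction

We study trust-region algorithms for the problem

$$
(\mathrm{EQC})\equiv\begin{cases}\text{minimize}&f(x)\\ \text{subject to}&C(x)=0,\end{cases}
$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$, $m<n$, have Lipschitz continuous first derivatives.

Dennis, El-Alem, and Maciel [4] introduced a class of algorithms in which each of two step components need only achieve a fraction of Cauchy decrease. The Hessian and multiplier estimates are arbitrary bounded sequences, and steps are judged by an augmented Lagrangian. Their main theorem says that a subsequence of the first-order residuals tends to zero.

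Our aim is to determine how fast this happens, whether it happens along the whole sequence, and how far the boundedness of the estimates can be relaxed. Under the boundedness and rank assumptions A1–A5 of Section 5.1, we prove the following.

1. For the unmodified algorithms with bounded estimates and uniformly well-conditioned null-space bases, the whole sequence of residuals tends to zero (Theorem 6.3).
2. For the unmodified algorithms with bounded multipliers and $\|H_k\|=O(M_k)$, $M_k$ nondecreasing, the number $N$ of iterations needed to reach accuracy $\varepsilon$ satisfies $\sum_{k<N}M_k^{-3}=O(\varepsilon^{-4})$ (Theorem 6.1(a)).
3. This bound is sharp for every such sequence $\{M_k\}$. In particular, convergence can fail whenever $\sum M_k^{-3}<\infty$ (Theorem 7.1).
4. A lower bound on the penalty parameter improves the estimate to $\sum_{k<N}M_k^{-1}=O(\varepsilon^{-2})$, and also allows multipliers of size $O(M_k)$. Here $\{M_k\}$ must be known and satisfy $M_{k+1}/M_k\to1$ (Theorem 6.1(b)). This bound is also sharp.

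Theorem 6.4 gives the conclusions that remain for the unmodified algorithms when the rank assumption is dropped.

The index $k$ counts accepted steps, a subscript $k$ denotes evaluation at $x_k$, and all norms are Euclidean or spectral. The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. The matrix $\nabla C_k$ is $n\times m$, its smallest singular value is $\sigma_k$, and the columns of $W_k$ form a basis of the null space of $\nabla C_k^T$. We write

$$
c_k=\|C_k\|,\qquad a_k=\|\nabla C_kC_k\|,\qquad \chi_k=\|W_k^T\nabla_x\ell_k\|=\|W_k^T\nabla f_k\|,
$$

$$
\omega_k=(\chi_k^2+c_k)^{1/2},\qquad \bar\omega_k=\min\{1,\omega_0,\dots,\omega_k\}.
$$

Note that $a_k\ge\sigma_kc_k$. If $\omega_k\le\varepsilon\le1$, then the residual $\chi_k+c_k$ used in [4] is at most $2\varepsilon$.

Section 2 reviews earlier work. Sections 3 and 4 describe the algorithms. Section 5 contains the assumptions and lemmas, and Section 6 the main results. Section 7 gives the examples that prove sharpness, and Section 8 concludes.

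## 2. Existing convergence theories

### 2.1. The unconstrained case

Powell [15] proved that a fraction of Cauchy decrease gives $\liminf\|\nabla f_k\|=0$. For bounded model Hessians and a positive acceptance threshold, the argument of Thomas [18] upgrades this to a limit; see [2, Theorem 6.4.6].

Powell [16] later allowed the model Hessians to grow linearly. Toint [19] used the condition $\sum1/M_k=\infty$, also for convex feasible sets, and Yuan [20] treated growing Hessians for a fixed composite nonsmooth objective. Rieussec and Bastin [17] give a recent account. For model Hessians of size $O(k^p)$, $0\le p<1$, the sharp complexity is $O(\varepsilon^{-2/(1-p)})$. This is due to Leconte and Orban [14] and to Diouane, Habiboullah, and Orban [7], who also treat $p=1$.

### 2.2. The equality constrained case

The result that we improve is the following.

**THEOREM 2.1** ([4, Theorem 8.3]). *Let the iterates and trial points lie in a convex set on which $f$ and $C$ are twice continuously differentiable. Suppose that $f$, $C$, their first and second derivatives, and $(\nabla C^T\nabla C)^{-1}$ are bounded there. Suppose also that the bases $W_k$ and the Hessian and multiplier estimates are bounded. Then, for every $\varepsilon>0$, variant O of Algorithm 4.1 below reaches an iterate with $\chi_k+c_k<\varepsilon$.*

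The theory has been extended to second-order conditions by Dennis and Vicente [5], and to inexact computations by Heinkenschloss and Vicente [13]. El-Alem [9] removed the rank assumption and obtained Mayer–Bliss stationarity conditions along a subsequence. Gomes, Maciel, and Martínez [11] analyzed a related method with a nonmonotone penalty parameter. These theories assume bounded estimates, establish optimality conditions along subsequences, and give no iteration bounds.

Iteration bounds are known for other methods. Curtis, O'Neill, and Robinson [3] reach stationarity $\varepsilon$ and infeasibility $\varepsilon^2$ in $O(\varepsilon^{-2})$ iterations of a line-search SQP method. They use the exact $\ell_1$ merit function and bounded Hessian estimates that are uniformly positive definite on the null space. The order $\varepsilon^{-2}$ is also attained with Fletcher's exact augmented Lagrangian [12], and the order $\varepsilon^{-5/2}$ with a linearized quadratic penalty [10]. With exact, Lipschitz continuous second derivatives, Dimou and O'Neill [6] obtain $O(\varepsilon^{-3/2})$.

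For bounded estimates, our Theorem 6.1(b) has the same order as [3]. Its new content is that the merit function need not be exact and that neither kind of estimate need be bounded. We know of no earlier sharp iteration bound for (EQC) with unbounded Hessian estimates.

The main obstacle is the penalty parameter. It is bounded in [4] only under the hypothesis that the residual stays above a tolerance. In a convergent run it can tend to infinity (Section 7.2), so there is no fixed merit function to which the unconstrained arguments can be applied.

## 3. The class of trust-region algorithms

Everything in this section except (3.7) is taken from [4], with one condition slightly relaxed.

### 3.1. The trial steps

Given a multiplier estimate $\lambda_k$ and a symmetric matrix $H_k$, let

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks.$$

Fix $r\in(0,1)$, $\xi\in(0,1]$, and $K_0\ge2$. A trial step for the radius $\delta$ has the form $s=s^n+s^t$, where

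$$\|s^n\|\le r\delta,\qquad\|s\|\le\delta,\qquad\nabla C_k^Ts^t=0.\tag{3.1}$$

Define the normal decrease, the tangential decrease, and the reduced model gradient by

$$V=c_k^2-\|C_k+\nabla C_k^Ts^n\|^2,\qquad T=q_k(s^n)-q_k(s),\qquad g=W_k^T\nabla q_k(s^n).$$

The two fraction of Cauchy decrease conditions are

$$V\ge r\max\{c_k^2-\|C_k+\nabla C_k^Tp\|^2:\ p=-t\nabla C_kC_k,\ t\ge0,\ \|p\|\le r\delta\},\tag{3.2}$$

$$T\ge\xi\max\{q_k(s^n)-q_k(s^n+p):\ p=-tW_kg,\ t\ge0,\ \|s^n+p\|\le\delta\}.\tag{3.3}$$

The component $s^n$ need not be orthogonal to the null space. We require only

$$\sigma_k\|s^n\|\le K_0c_k,\qquad\text{and}\qquad s^n=0\ \text{ if }c_k=0.\tag{3.4}$$

For bounded Jacobians, this follows from the condition $\|s^n\|=O(c_k)$ of [4].

### 3.2. The merit function

Each trial also supplies a new multiplier estimate $\lambda_+$. The merit function is $\mathcal L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Its actual and predicted reductions are

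$$Ared=\mathcal L(x_k,\lambda_k;\rho)-\mathcal L(x_k+s,\lambda_+;\rho),\qquad Pred=T+R+\rho V,$$

where

$$R=q_k(0)-q_k(s^n)-(\lambda_+-\lambda_k)^T(C_k+\nabla C_k^Ts).$$

### 3.3. The penalty parameter

Before a trial is judged, $\rho$ is updated by El-Alem's rule [8], with a fixed $\beta>0$:

$$\text{if }Pred<\tfrac12\rho V,\quad\text{replace }\rho\text{ by }\beta-2(T+R)/V.\tag{3.5}$$

The rule can only increase $\rho$, and afterwards

$$Pred\ge\tfrac12\rho V.\tag{3.6}$$

Let $\rho_k^0$ and $\rho_k$ be the values of $\rho$ at the start and the end of iteration $k$. We consider two variants. *Variant O* is the original one, with $\rho_k^0=\rho_{k-1}$. *Variant S* is safeguarded. It uses a given nondecreasing sequence $M_k\ge1$ and sets

$$\rho_k^0=\max\left\{\rho_{k-1},\ \frac{M_k^3}{\min\{1,\ \chi_k^2+M_k^2c_k\}}\right\}.\tag{3.7}$$

The sequence $\{M_k\}$ need only describe the growth of the estimates up to an unknown constant factor. Thus $M_k=1$ serves for all bounded estimates, and $M_k=k+1$ for all estimates of at most linear growth. No tolerance appears in (3.7).

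## 4. Statement of the algorithm

**ALGORITHM 4.1.**

**step 0.** *(Initialization)* Choose $x_0$, $\lambda_0$, $\rho_{-1}\ge1$, $\alpha,\eta\in(0,1)$, and $0<\delta_{\min}\le\delta_{\max}$. Set $k=0$.

**step 1.** *(Stationarity test)* Stop if $\omega_k=0$, or if $a_k=0<c_k$.

**step 2.** *(Start of the iteration)* Choose $H_k$ and $\delta\in[\delta_{\min},\delta_{\max}]$. Set $\rho=\rho_k^0$.

**step 3.** *(Trial)* Choose $s$ satisfying (3.1)–(3.4), and choose $\lambda_+$.

**step 4.** *(Penalty update)* Apply (3.5).

**step 5.** *(Evaluation)* If $Ared<\eta\,Pred$, set $\delta=\alpha\|s\|$ and return to step 3. Otherwise set $x_{k+1}=x_k+s$, $\lambda_{k+1}=\lambda_+$, and $\rho_k=\rho$, increase $k$ by one, and go to step 1.

The radius update of [4] is one way to choose $\delta$ in step 2, and [4] takes $\rho_{-1}=1$. A positive stopping tolerance merely truncates the run.

We write $s_k$, $\delta_k$, and $Pred_k$ for the quantities of the accepted trial. Within a trial, $\rho$ denotes the value after step 4. Sums over $k$ extend over all iterations performed.

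## 5. The global convergence theory

The argument has three parts. First, every iteration either has a constraint violation that is not too small, or behaves like an unconstrained iteration (Lemma 5.4). Second, step 4 can raise $\rho$ only in the first case. This bounds $\rho_k$ in terms of the best residual so far (Lemma 5.7), and hence bounds each predicted reduction from below (Lemma 5.5). Third, the predicted reductions can be summed even though the merit function changes (Lemmas 5.8 and 5.9).

### 5.1. The assumptions

Throughout Sections 5 and 6 we assume that there are a constant $\nu\ge1$ and a nondecreasing sequence $M_k\ge1$ for which A1–A4 hold. In variant S, this is the sequence used in (3.7).

**A1.** All iterates and trial points lie in a convex set $\Omega$, and $f$ and $C$ are continuously differentiable near $\Omega$.

**A2.** On $\Omega$, the quantities $|f|$, $\|\nabla f\|$, $\|C\|$, $\|\nabla C\|$ and the Lipschitz constants of $\nabla f$ and $\nabla C$ are at most $\nu$. Also $\|W_k\|\le\nu$.

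**A3.** $\|H_k\|\le\nu M_k$.

**A4.** $\|\lambda_k\|\le\nu\Lambda_k$, and $\|\lambda_+\|\le\nu\Lambda_k$ in every trial of iteration $k$. Here $\Lambda_k=1$ in variant O and $\Lambda_k=M_k$ in variant S.

The next two assumptions are used only where they are named.

**A5.** $\sigma_k\ge\gamma$ for all $k$, where $\gamma\in(0,1]$.

**A6.** The smallest singular value of $W_k$ is at least $1/\nu$.

The hypotheses of Theorem 2.1 imply A1–A5 with $M_k\equiv1$. Assumption A6 is not made in [4]. It prevents $\chi_k$ from being small merely because $W_k$ is badly scaled. It holds for orthonormal bases, and for the variable-reduction basis of [4, Section 9], which contains an identity block.

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\nu$, the parameters of the algorithm, and $\gamma$ where it appears. In proofs about a single iteration we drop the subscript $k$ from $a,c,\chi,M,\Lambda$. In both variants,

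$$1\le\Lambda_k\le M_k,\qquad\Lambda_k\le\rho_k^0\le\rho\le\rho_k.$$

### 5.2. Properties of the trial step

The first two lemmas are Lemmas 7.2–7.4 of [4], with the dependence on $M_k$ and $\Lambda_k$ made explicit.

**LEMMA 5.1.** *There is $\kappa_0\in(0,1]$ such that every trial satisfies*

$$V\ge\kappa_0a_k\min\{a_k,\delta\},\qquad T\ge\kappa_0\|g\|\min\{\|g\|/M_k,\delta\},\tag{5.1}$$

*and $|R|\le KM_k$. If $\sigma_k\ge\gamma$, then also*

$$|R|\le K(\Lambda_kc_k+M_kc_k^2).\tag{5.2}$$

*Proof.* If $a>0$, the value $t=\min\{\nu^{-2},r\delta/a\}$ is admissible in (3.2). It gives a decrease of at least $2ta^2-t^2\nu^2a^2\ge ta^2$.

If $g\ne0$, the value $t=\min\{1/(\nu^3M),(1-r)\delta/(\nu\|g\|)\}$ is admissible in (3.3). It gives a decrease of at least $t\|g\|^2-\frac12t^2\nu^3M\|g\|^2\ge\frac12t\|g\|^2$. This proves (5.1).

Since $V\ge0$, we have $\|C_k+\nabla C_k^Ts\|\le c$. Therefore

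$$|R|\le K(\Lambda\|s^n\|+M\|s^n\|^2+\Lambda c).$$

The two bounds on $R$ follow from $\|s^n\|\le\delta_{\max}$ and $\|s^n\|\le K_0c/\gamma$, respectively. □

Rule (3.5) never divides by zero. Indeed, $V=0$ implies $a_k=0$, and then $c_k=0$ by step 1. In that case $R=0$ and $Pred=T\ge0$.

**LEMMA 5.2.** *There is $K_1\ge1$ such that every rejected trial satisfies*

$$Pred\le K_1(M_k+\rho c_k+\rho\|s\|^2)\|s\|^2.\tag{5.3}$$

*Proof.* Let $e=C(x_k+s)-C_k-\nabla C_k^Ts$, so that $\|e\|\le\frac\nu2\|s\|^2$. The definitions give

$$
\begin{aligned}
Pred-Ared={}&[f(x_k+s)-f_k-\nabla f_k^Ts]-\tfrac12s^TH_ks+\lambda_+^Te\\
&+\rho\,[2(C_k+\nabla C_k^Ts)^Te+\|e\|^2].
\end{aligned}
$$

Since $\Lambda\le M$, this is at most $K(M+\rho c+\rho\|s\|^2)\|s\|^2$. For a rejected trial it exceeds $(1-\eta)Pred$. □

The next lemma bounds the radius from below independently of $\rho$. It also shows that the algorithm is well defined.

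**LEMMA 5.3.** *There is $\kappa_1>0$ such that every trial satisfies*

$$\delta\ge\kappa_1a_k\Lambda_k/M_k,\qquad V\ge\kappa_1a_k^2\Lambda_k/M_k.\tag{5.4}$$

*Each iteration ends after finitely many trials.*

*Proof.* Suppose that $a>0$, so that $s\neq0$. The first radius is at least $\delta_{\min}\ge\delta_{\min}a/\nu^2$. Since $\rho\ge\Lambda$, the right side of (5.3) is at most $K\rho(M/\Lambda)\|s\|^2$. By (3.6) and (5.1), a rejected trial therefore satisfies

$$a\min\{a,\|s\|\}\le K(M/\Lambda)\|s\|^2.$$

Thus either $\|s\|\ge a$ or $\|s\|\ge a\Lambda/(KM)$. The next radius is $\alpha\|s\|$, which proves the first inequality in (5.4). The second follows from (5.1). Each rejection multiplies the radius by at most $\alpha$, so there are finitely many rejections.

If $a=0$, then (5.4) is trivial, and step 1 gives $c=0$ and $\chi>0$. Step 4 does not change $\rho$, and $Pred\ge\kappa_0\chi\min\{\chi/M,\delta\}$. Hence (5.3) fails once $\delta$ is small. □

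### 5.3. The decrease in the model

For $0<\varepsilon\le1$, define

$$\tau_k(\varepsilon)=\min\{\varepsilon/M_k,\ (\varepsilon/\rho_k^0)^{1/3}\}.$$

The following lemma refines Lemma 7.7 of [4]. Its hypothesis does not involve the current radius, so it controls all trials of an iteration at once.

**LEMMA 5.4.** *There are $\kappa_2,\kappa_3\in(0,1]$ with the following property. Suppose that $\sigma_k\ge\gamma$, $0<\varepsilon\le\min\{1,\omega_k\}$, and*

$$\Lambda_kc_k\le\kappa_3\,\varepsilon\,\tau_k(\varepsilon).\tag{5.5}$$

*Then every trial of iteration $k$ has $\rho=\rho_k^0$, $\delta\ge\kappa_2\tau_k(\varepsilon)$, and*

$$Pred\ge\frac{\kappa_0}8\,\varepsilon\min\{\varepsilon/M_k,\delta\}\ge\frac{\kappa_0\kappa_2}8\,\varepsilon\,\tau_k(\varepsilon).\tag{5.6}$$

*Proof.* Write $\tau=\tau_k(\varepsilon)\le1$, and set

$$K_2=\frac8{\kappa_0}\Big(K_1+\frac{K_1^2}{4\kappa_0\gamma^2}\Big),\qquad\kappa_2=\min\Big\{\delta_{\min},\frac\alpha{2K_2}\Big\}.$$

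By (5.5), $c\le Mc\le\kappa_3\varepsilon^2\le1$. Hence $\chi\ge(1-\sqrt{\kappa_3})\varepsilon$. By (3.4), $\|g\|\ge\chi-\nu^2K_0Mc/\gamma$. By (5.2), $|R|\le K\Lambda c\le K\kappa_3\varepsilon\tau$. We can therefore fix $\kappa_3$ so small that every trial satisfies

$$\|g\|\ge\varepsilon/2,\qquad|R|\le\kappa_0\kappa_2\varepsilon\tau/8,\qquad c\le\kappa_2\tau.$$

We now use induction over the trials. Suppose that a trial starts with $\delta\ge\kappa_2\tau$ and penalty parameter $\rho_k^0$, as the first one does. By (5.1),

$$T\ge\frac{\kappa_0}4\varepsilon\min\{\varepsilon/M,\delta\}\ge2|R|.$$

Thus $T+R\ge T/2$, and step 4 leaves $\rho$ unchanged. Since $a\ge\gamma c$ and $\delta\ge c$, we also have $V\ge\kappa_0\gamma^2c^2$. Consequently

$$Pred\ge\frac{\kappa_0}8\varepsilon\min\{\varepsilon/M,\delta\}+\kappa_0\gamma^2\rho c^2,\tag{5.7}$$

which gives (5.6).

Suppose that the trial is rejected. Combine (5.3) and (5.7) with the inequality

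$$K_1c\|s\|^2\le\kappa_0\gamma^2c^2+\frac{K_1^2}{4\kappa_0\gamma^2}\|s\|^4.$$

The terms in $\rho c^2$ cancel, leaving

$$\varepsilon\min\{\varepsilon/M,\delta\}\le K_2(M\|s\|^2+\rho\|s\|^4).$$

In particular $s\ne0$. Since $\|s\|\le\delta$, either $\|s\|\ge\varepsilon/M$ or $\varepsilon\le K_2(M\|s\|+\rho\|s\|^3)$. In both cases $\|s\|\ge\tau/(2K_2)$, so the next radius is at least $\kappa_2\tau$. □

Given an upper bound on $\rho_k$, we can now estimate the progress of any iteration.

**LEMMA 5.5.** *Suppose that $\sigma_k\ge\gamma$, $0<\varepsilon\le\min\{1,\omega_k\}$, and $\rho_k\le DM_k^2\Lambda_k/\varepsilon^2$ with $D\ge1$. Then, with $\kappa$ depending also on $D$:*

1. *in variant O, $Pred_k/\rho_k\ge\kappa\varepsilon^4/M_k^3$;*
2. *in variant S, $Pred_k\ge\kappa\varepsilon^2/M_k$;*
3. *in both variants, every trial has $\delta\ge\kappa\varepsilon^2/M_k^2$.*

*Proof.* Since $\rho_k^0\le DM^3/\varepsilon^2$, we have

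$$\tau_k(\varepsilon)\ge D^{-1/3}\varepsilon/M.\tag{5.8}$$

If (5.5) holds, Lemma 5.4 gives $Pred_k\ge\kappa\varepsilon^2/M$ and $\delta\ge\kappa\varepsilon/M$. Statement 3 follows, and so does statement 1 after division by $\rho_k\le DM^2/\varepsilon^2$.

If (5.5) fails, then $\Lambda c\ge\kappa\varepsilon^2/M$, and (5.4) gives statement 3. In variant O, (3.6) and (5.4) also give $Pred_k/\rho_k\ge\kappa c^2/M\ge\kappa\varepsilon^4/M^3$.

It remains to prove statement 2, where $\Lambda=M$. Put $\theta=\min\{1,\omega_k\}\ge\varepsilon$. If (5.5) holds with $\theta$ in place of $\varepsilon$, then

$$Pred_k\ge\kappa\theta\tau_k(\theta)\ge\kappa\varepsilon\tau_k(\varepsilon),$$

and (5.8) finishes the proof. Otherwise $Mc>\kappa_3\theta\tau_k(\theta)$. By (3.6) and (5.4), $Pred_k\ge\kappa\rho_k^0c^2$. We bound this quantity in two cases.

i) If $\rho_k^0\ge M^3/\theta^2$, then $\tau_k(\theta)=(\theta/\rho_k^0)^{1/3}$. Hence

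$$\rho_k^0c^2\ge\kappa_3^2(\rho_k^0)^{1/3}\theta^{8/3}/M^2\ge\kappa_3^2\theta^2/M.$$

ii) If $\rho_k^0<M^3/\theta^2$, then $\tau_k(\theta)=\theta/M$, so $M^2c>\kappa_3\theta^2$. Since $\chi\le\min\{\omega_k,\nu^2\}\le\nu^2\theta$, it follows that $\chi^2+M^2c\le KM^2c$. Now (3.7) gives $\rho_k^0\ge M/(Kc)$. Hence $\rho_k^0c^2\ge Mc/K\ge\kappa\theta^2/M$. □

### 5.4. The behavior of the penalty parameter

We first estimate the values that rule (3.5) can produce.

**LEMMA 5.6.** *Suppose that $\sigma_k\ge\gamma$, $0<\varepsilon\le\min\{1,\omega_k\}$, and step 4 raises the penalty parameter to $\rho$ during iteration $k$. Then $c_k>0$ and*

$$\rho\le K\Big(\frac{M_k}{c_k}+\frac{M_k^2}{\Lambda_k}\Big),\qquad\rho\le\frac{KM_k^2\Lambda_k}{\varepsilon^2}.\tag{5.9}$$

*Proof.* By Lemma 5.4, (5.5) fails, so $c>0$. Since $T\ge0$, we have $\rho\le\beta+2|R|/V$. The first bound now follows from (5.2) and (5.4).

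The failure of (5.5), together with $\rho\ge\rho_k^0$, gives

$$1/c\le K\Lambda\max\{M\varepsilon^{-2},\ \rho^{1/3}\varepsilon^{-4/3}\}.$$

Substituting into the first bound shows that either $\rho\le KM^2\Lambda\varepsilon^{-2}$ or $\rho\le KM\Lambda\rho^{1/3}\varepsilon^{-4/3}$. In the latter case

$$\rho\le K(M\Lambda)^{3/2}\varepsilon^{-2}\le KM^2\Lambda\varepsilon^{-2},$$

because $\Lambda\le M$. □

**LEMMA 5.7.** *Under A5, every iteration satisfies $\rho_k\le KM_k^2\Lambda_k/\bar\omega_k^2$.*

*Proof.* The sequence $M_k^2\Lambda_k/\bar\omega_k^2$ is nondecreasing and at least one. The value $\rho_k$ is either $\rho_{-1}$, or was produced by (3.5) or (3.7) at some iteration $j\le k$. Lemma 5.6 with $\varepsilon=\bar\omega_j$ covers (3.5). A new value produced by (3.7) is at most $M_j^3/\bar\omega_j^2$, since $\chi_j^2+M_j^2c_j\ge\omega_j^2$. □

The next lemma uses the familiar device of shifting the merit function and dividing it by the penalty parameter; see, for example, [1] and [11]. It does not need A5.

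**LEMMA 5.8.** *In variant O, $\sum_kPred_k/\rho_k\le K$.*

*Proof.* We have $|\ell_k|\le2\nu^2$. Let $\Phi_k=c_k^2+(\ell_k+2\nu^2)/\rho_{k-1}\ge0$. Since $\rho_k\ge\rho_{k-1}$, the acceptance test gives

$$\Phi_{k+1}\le c_k^2+\frac{\ell_k+2\nu^2}{\rho_k}-\eta\frac{Pred_k}{\rho_k}\le\Phi_k-\eta\frac{Pred_k}{\rho_k}.$$

Summation over $k$ completes the proof. □

To remove the factor $1/\rho_k$, we show that all increases of $\rho$ together add only a finite amount to the merit function.

**LEMMA 5.9.** *Assume A5. Consider either variant O with $M_k\equiv1$, or variant S with $M_{k+1}/M_k\to1$. Then*

$$\sum_kPred_k\le K,\qquad\sum_k\rho_kc_k^2\le K,$$

*where $K$ may also depend on the sequence $\{M_k\}$.*

*Proof.* In both cases $\Lambda_k=M_k$ and $\rho_k\ge M_k^3$. By (3.6) and (5.4),

$$Pred_k\ge\tfrac12\kappa_1\gamma^2\rho_kc_k^2,\tag{5.10}$$

so it suffices to bound the first sum. Let $E_k=\mathcal L(x_k,\lambda_k;\rho_{k-1})$ and $J_k=(\rho_k-\rho_{k-1})c_k^2$. Then

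$$E_{k+1}\le E_k+J_k-\eta\,Pred_k.\tag{5.11}$$

Moreover, $E_0\le KM_0$ and

$$E_{k+1}\ge-\nu-\nu M_kc_{k+1}+\rho_kc_{k+1}^2\ge-\nu-\nu^2/4.$$

An iteration with $\rho_k>\rho_{k-1}$ is of one of two kinds.

i) The value $\rho_k$ was produced by (3.5), or equals $M_k^3/(\chi_k^2+M_k^2c_k)$. By (5.9) and $c_k\le\nu$ in the first case, and directly in the second, $\rho_kc_k\le KM_k\le K\rho_k^{1/3}$. Thus

$$J_k\le K(\rho_k-\rho_{k-1})\rho_k^{-4/3}\le K\int_{\rho_{k-1}}^{\rho_k}z^{-4/3}\,dz.$$

These terms have sum at most $3K$.

ii) The variant is S and $\rho_k=M_k^3$. For $k\ge1$ we have $\rho_{k-1}\ge M_{k-1}^3$, so

$$J_k\le(1-M_{k-1}^3/M_k^3)\rho_kc_k^2.$$

By (5.10), there is an index $k_*$, independent of the run, such that $J_k\le\frac\eta2Pred_k$ for $k\ge k_*$. The terms of this kind with $k<k_*$ have sum at most $\nu^2M_{k_*}^3$.

Summing (5.11) now gives $\frac\eta2\sum_kPred_k\le K$. □

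## 6. The main global convergence results

### 6.1. Convergence and complexity

For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the first index with $\omega_k\le\varepsilon$, or $\infty$ if there is none. Under A5, the algorithm can stop only with $\omega_k=0$.

**THEOREM 6.1.** *Assume A1–A5.*

*(a) Variant O satisfies*

$$\sum_k\frac{\bar\omega_k^4}{M_k^3}\le K,\qquad\text{and hence}\qquad\sum_{k<N(\varepsilon)}\frac1{M_k^3}\le K\varepsilon^{-4}.$$

*If $\sum_{k=0}^\infty M_k^{-3}=\infty$, then either the algorithm stops at a first-order point or $\liminf\omega_k=0$.*

*(b) If $M_{k+1}/M_k\to1$, then variant S satisfies*

$$\sum_k\frac{\bar\omega_k^2}{M_k}\le K,\qquad\text{and hence}\qquad\sum_{k<N(\varepsilon)}\frac1{M_k}\le K\varepsilon^{-2},$$

*where $K$ may also depend on $\{M_k\}$. If in addition $\sum_{k=0}^\infty M_k^{-1}=\infty$, then either the algorithm stops at a first-order point or $\liminf\omega_k=0$.*

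*(c) In both variants, an iteration $k<N(\varepsilon)$ contains at most $K(1+\log(M_k/\varepsilon))$ trials.*

*Proof.* By Lemma 5.7, Lemma 5.5 applies at every iteration, with $\bar\omega_k$ in place of $\varepsilon$ and a fixed $D$. Its first statement and Lemma 5.8 give the first inequality in (a). Its second statement and Lemma 5.9 give the first inequality in (b).

The bounds involving $N(\varepsilon)$ follow because $\bar\omega_k\ge\varepsilon$ for $k<N(\varepsilon)$. If the relevant series diverges, then $N(\varepsilon)$ is finite for every $\varepsilon$. In an infinite run every $\omega_k$ is positive, so $\liminf\omega_k=0$.

Finally, the radii within an iteration start at or below $\delta_{\max}$ and decrease geometrically. By the third statement of Lemma 5.5 they are at least $\kappa\bar\omega_k^2/M_k^2$. This proves (c). □

Comparing the sums with integrals gives explicit bounds for polynomial growth.

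**COROLLARY 6.2.** *Assume A1–A5 with $M_k=(k+1)^p$.*

*(a) In variant O, $N(\varepsilon)=O(\varepsilon^{-4/(1-3p)})$ for $0\le p<\frac13$, and $N(\varepsilon)\le\exp(K\varepsilon^{-4})$ for $p=\frac13$.*

*(b) In variant S, $N(\varepsilon)=O(\varepsilon^{-2/(1-p)})$ for $0\le p<1$, and $N(\varepsilon)\le\exp(K\varepsilon^{-2})$ for $p=1$.*

### 6.2. Convergence of the whole sequence of residuals

We now return to bounded estimates. The last paragraph of the next proof is the argument of Thomas [18]. Lemmas 5.4 and 5.9 make it available without a bound on $\rho_k$.

**THEOREM 6.3.** *Assume A1–A6 with $M_k\equiv1$. In either variant, every infinite run satisfies*

$$\lim_{k\to\infty}\big(\|W_k^T\nabla_x\ell_k\|+\|C_k\|\big)=0.$$

*Proof.* By Lemma 5.9, $\rho_k^{1/2}c_k\to0$, and so $c_k\to0$. Fix $\varepsilon\in(0,1]$ and let $I=\{k:\chi_k\ge\varepsilon\}$.

Since $\tau_k(\varepsilon)\ge\varepsilon\rho_k^{-1/2}$, condition (5.5) holds for all large $k$. For large $k\in I$, Lemma 5.4 therefore gives

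$$Pred_k\ge\frac{\kappa_0}8\varepsilon\min\{\varepsilon,\|s_k\|\}.$$

Because $\sum Pred_k<\infty$, it follows that $\sum_{k\in I}\|s_k\|<\infty$.

Let $\pi_k=\min_\lambda\|\nabla f_k+\nabla C_k\lambda\|$. This is the norm of the projection of $\nabla f_k$ onto the range of $W_k$, so A2 and A6 give $\pi_k/\nu\le\chi_k\le\nu\pi_k$. The minimizing $\lambda$ has norm at most $\nu/\gamma$. Using the minimizer for index $j$ in the definition of $\pi_k$ gives

$$\pi_k\le\pi_j+K\|x_k-x_j\|.$$

For $k\in I$, let $j>k$ be the first index outside $I$. It exists by Theorem 6.1. Then

$$\chi_k\le\nu\pi_j+K\sum_{i=k}^{j-1}\|s_i\|\le\nu^2\varepsilon+K\sum_{i\in I,\ i\ge k}\|s_i\|.$$

Thus $\limsup\chi_k\le\nu^2\varepsilon$. Since $\varepsilon$ was arbitrary, $\chi_k\to0$. □

### 6.3. Dropping the rank assumption

Lemmas 5.4–5.6 use the rank condition only at the current iterate. This gives an alternative of the type proved by El-Alem [9], with growing Hessians allowed in (b) and a whole-sequence conclusion in (c).

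**THEOREM 6.4.** *Assume A1–A4, and consider an infinite run of variant O.*

*(a) $\sum_ka_k^2/M_k<\infty$.*

*(b) If $\sum M_k^{-3}=\infty$, then $\liminf\,(a_k+\min\{\sigma_k,\chi_k\})=0$.*

*(c) If $M_k\equiv1$ and A6 holds, then $a_k\to0$, and either $\liminf\sigma_k=0$ or $\chi_k+c_k\to0$.*

*Proof.* Statement (a) follows from (3.6), (5.4), and Lemma 5.8.

Suppose that (b) fails. Then there is $\varepsilon\in(0,1]$ such that, for every large $k$, either $a_k\ge\varepsilon$ or $\min\{\sigma_k,\chi_k\}\ge\varepsilon$. Take $\gamma=\varepsilon$, and allow constants to depend on $\varepsilon$ and on the run.

At iterations of the first kind, $V\ge\kappa/M_k$ and $|R|\le KM_k$. Any value produced there by (3.5) is therefore at most $KM_k^2$. Lemma 5.6 gives the same bound at iterations of the second kind. Hence $\rho_k\le KM_k^2$ for all $k$.

It follows that $Pred_k/\rho_k\ge\kappa/M_k^3$ for all large $k$, by (3.6) for the first kind and by Lemma 5.5 for the second. This contradicts Lemma 5.8.

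In (c), $a_k\to0$ by (a). If $\liminf\sigma_k>0$, then a tail of the run is itself a run of Algorithm 4.1 that satisfies A5, and Theorem 6.3 applies. □

## 7. Examples

### 7.1. Sharpness for the original algorithms

In the following construction, the multiplier term of the merit function cancels almost all of the tangential decrease. The cancellation never becomes large enough to trigger rule (3.5).

**THEOREM 7.1.** *Let $\rho_{-1}=1$, and fix the other parameters of Algorithm 4.1 and any rule for choosing $\delta$ in step 2. There are positive constants $\nu,\kappa,\varepsilon_0$ with the following property. For every nondecreasing sequence $M_k\ge1$ and every $\varepsilon\in(0,\varepsilon_0]$, there are a $C^\infty$ problem with $n=4$, $m=1$, and a run of variant O such that*

$$\chi_k=\varepsilon\qquad\text{whenever}\qquad S_k:=\sum_{i<k}M_i^{-3}\le\kappa\varepsilon^{-4}.$$

*Up to each such index, the run satisfies A1–A6 with $\gamma=1$.*

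*In particular, if $\sum M_k^{-3}<\infty$, there is an infinite run satisfying A1–A6 whose iterates are bounded and for which $\chi_k$ is a positive constant.*

*Proof.* Write $x=(t,u,v,y)$, with coordinate vectors $e_t,e_u,e_v,e_y$. We first use

$$f(x)=-\varepsilon t,\qquad C(x)=y+\tfrac12u^2,\qquad W=[\,e_t,\ e_u-ue_y,\ e_v\,],$$

and make $f$ bounded at the end. At every point $\chi=\varepsilon$, and the singular values of $\nabla C$ and $W$ are at least one. Each $s^n$ will be a multiple of $e_y$, and each $H_k$ will satisfy $H_ke_y=0$. The tangential Cauchy direction is therefore always $-Wg=\varepsilon e_t$. The number $\varepsilon_0\le\frac12$ will be taken small in terms of the parameters alone.

Let $\Theta=4/(\eta(1-r^2))$. Cycle $j$ consists of the iterations $k_j\le k<k_{j+1}$, where

$$k_0=0,\qquad\mu_j=M_{k_j},\qquad k_{j+1}=k_j+1+\lfloor\mu_j/(2\Theta)\rfloor.$$

Put $b_j=\varepsilon^2/\mu_j$, $b_{-1}=b_0$, and $\Delta_j=b_j^2/(1-\eta)$. Start from $x_0=(0,0,0,b_0)$ and $\lambda_0=-1$. We shall maintain $\rho=1$, $|u|\le2\varepsilon$, $|v|\le2\varepsilon$, and

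$$C_k\in[b_j/2,b_j],\qquad-\lambda_kC_k\in[b_j/2,b_j]\qquad(k_j<k\le k_{j+1}).\tag{7.1}$$

The two inclusions also hold for $k=0$ with $j=-1$. Within cycle $j$, write $\mu=\mu_j$, $b=b_j$, $c=C_k$, and $\lambda=\lambda_k$.

*i) The first iteration of cycle $j$.* Take $H_k=\operatorname{diag}(\mu,-1,-\mu,0)$, $\lambda_+=-1$, and

$$s^n=-ce_y,\qquad s^t=he_t\pm he_v\pm\sqrt{2b}\,(e_u-ue_y),\qquad\varepsilon h=-\lambda c-b+\Delta_j.$$

Choose the signs so that $u$ and $v$ each move in the direction of zero, with either sign at zero. For small $\varepsilon_0$ we have $|h|\le2\varepsilon$ and $\sqrt{2b}\le2\varepsilon$. The bounds on $u$ and $v$ are therefore preserved. Both step components are $O(\varepsilon)$ and $\delta\ge\delta_{\min}$, so (3.1) holds.

The normal component attains linearized feasibility and has length $c$. Thus $V=c^2$, and (3.2) and (3.4) hold. The curvature terms in $t$ and $v$ cancel, so

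$$T=\varepsilon h+b=-\lambda c+\Delta_j\ge b_{j-1}/2\ge\varepsilon^2/(2\mu).$$

The last quantity is the largest possible model decrease along $e_t$, so (3.3) holds.

Next, $R=\lambda c$, so $Pred=\Delta_j+c^2\ge V$ and $\rho$ remains one. Also $C(x_k+s)=b$, and $\ell$ decreases by $\varepsilon h+\lambda c+b=\Delta_j$. Therefore

$$Ared=\Delta_j+c^2-b^2=\eta\Delta_j+c^2\ge\eta\,Pred.$$

The step is accepted, and $C=-\lambda C=b$ at the new iterate.

*ii) The other iterations of cycle $j$.* Take $H_k=\operatorname{diag}(-\mu,0,0,0)$. For the radius $\delta$, set

$$d=r\min\{c,\delta\},\qquad h=\sqrt{\delta^2-d^2},\qquad s^n=-de_y,\qquad s^t=he_t.$$

Define $\lambda_+$ by

$$\lambda_+(c-d)=\begin{cases}\lambda c+\varepsilon h&\text{if }\delta<\Theta\varepsilon/\mu,\\ \lambda c&\text{otherwise.}\end{cases}\tag{7.2}$$

In the first case $\varepsilon h<\Theta b$. By (7.1), both cases give $|\lambda_+|\le2(1+\Theta)/(1-r)$.

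Conditions (3.1) and (3.4) are immediate, and $s^t$ is exactly the tangential Cauchy step. The normal Cauchy step lowers the linearized constraint by $d^*=\min\{c,r\delta\|\nabla C_k\|\}$. For small $\varepsilon_0$ we have $r\|\nabla C_k\|\le1$, so $d\ge rd^*$. The function $z\mapsto2cz-z^2$ is increasing and concave on $[0,c]$ and vanishes at zero. Hence (3.2) holds.

Direct calculation gives $Ared=V$ in the first case of (7.2), and $Ared=V+\varepsilon h$ in the second. In both cases

$$Pred=Ared+\tfrac12\mu h^2\ge V,$$

so $\rho$ remains one.

We claim that every trial with $\delta\ge\Theta b/\mu$ is rejected. In the first case of (7.2), $Ared\le2b\delta\le2\mu\delta^2/\Theta$. In the second, $Ared\le2\varepsilon\delta\le2\mu\delta^2/\Theta$. Since $h^2\ge(1-r^2)\delta^2$, both cases give

$$Ared\le\tfrac12\eta\mu h^2<\eta\,Pred.$$

On the other hand, $Ared\ge V\ge rc\delta$ when $\delta\le c$, while $Pred-Ared\le\frac12\mu\delta^2$. So some trial is accepted.

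The accepted trial has $\delta<\Theta b/\mu\le\Theta\varepsilon/\mu$, and thus falls under the first case of (7.2). It leaves $\ell$ unchanged, and lowers each of $C$ and $-\lambda C$ by less than $\Theta b/\mu$. The cycle has at most $\mu/(2\Theta)$ such iterations. This proves (7.1).

*iii) The distance traveled.* For $k_j<k\le k_{j+1}$, we have shown that $\ell_k=-b_0-\sum_{i\le j}\Delta_i$. Since $\ell_k=-\varepsilon t_k+\lambda_kC_k$, (7.1) gives

$$0\le\varepsilon t_k\le\varepsilon^2+\frac{\varepsilon^4}{1-\eta}\sum_{i\le j}\mu_i^{-2}.$$

The indices with $i=0$ or $\mu_i>2\mu_{i-1}$ contribute at most $4/3$ to the sum, by comparison with a geometric series. For any other $i$, cycle $i-1$ has at least $\mu_{i-1}/(2\Theta)\ge\mu_i/(4\Theta)$ iterations $l$, each with $M_l\le\mu_i$. Therefore

$$\sum_{i\le j}\mu_i^{-2}\le\tfrac43+4\Theta S_{k_j}\le\tfrac43+4\Theta S_k.$$

Take $\kappa=(1-\eta)/(8\Theta)$. For small $\varepsilon_0$, the inequality $S_k\le\kappa\varepsilon^{-4}$ then implies $0\le\varepsilon t_k\le1$. All trial points up to that index satisfy $|\varepsilon t|\le1+\varepsilon\delta_{\max}\le2$ and lie in

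$$\Omega=\{x:|u|\le1,\ |y|\le1\}.$$

Finally, fix a compactly supported $C^\infty$ function $\psi$ with $\psi(z)=z$ on $[-2,2]$, and replace $f$ by $-\psi(\varepsilon t)$. This part of the run is unchanged. Assumptions A1–A6 now hold with $\nu$ independent of $\varepsilon$ and $\{M_k\}$. If $\sum M_k^{-3}<\infty$, choose $\varepsilon$ so small that this sum is at most $\kappa\varepsilon^{-4}$. □

When $M_k\equiv1$, every cycle consists of one iteration. The order $\varepsilon^{-4}$ is then attained under the hypotheses of Theorem 2.1, with a constant multiplier, a constant Hessian estimate, and no rejected steps.

### 7.2. Two elementary examples

The first example shows that Theorem 6.1(b) is sharp. It is a simple version of the unconstrained examples of slow convergence in [7] and [14]. Take

$$f(t,y)=-\psi(\varepsilon t),\qquad C(t,y)=y,\qquad x_0=0,\qquad\lambda_k=0,\qquad H_k=\operatorname{diag}(M_k,0),$$

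with $\varepsilon\le\min\{1,\delta_{\min}\}$. While $0\le\varepsilon t_k\le1$, the Cauchy step $(\varepsilon/M_k)e_t$ has $Ared=2Pred$ and is accepted. Thus $\chi_k=\varepsilon$ whenever $\sum_{i<k}M_i^{-1}\le\varepsilon^{-2}$. All iterates are feasible, so no other penalty rule can improve the bound.

The second example shows that $\rho_k$ can diverge in Theorem 6.3. Take $f(t,y)=-y$, $C(t,y)=y$, $\lambda_k=0$, $H_k=0$, and $0<y_0\le\delta_{\min}$. The steps $s=s^n=-rc_ke_y$ satisfy (3.1)–(3.4) and have $Ared=Pred$, so $c_k=(1-r)^kc_0$. Here $T=0$, $R=-rc_k$, and $V\le2rc_k^2$. Hence (3.6) forces $\rho_k\ge1/c_k\to\infty$.

## 8. Discussion and concluding remarks

Under the assumptions of [4], the original algorithms have worst-case iteration complexity of exact order $\varepsilon^{-4}$. With uniformly well-conditioned bases, their residuals tend to zero along the whole sequence. With bounded multipliers, the class tolerates Hessian growth of order $k^{1/3}$, but no larger power. In particular, Powell's linear-growth theorem [16] does not extend to it.

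The loss arises because rule (3.5) protects a fraction of the normal decrease, which is quadratic in the constraint violation, while the tangential decrease can be canceled. The safeguard (3.7) makes the protected quantity large enough. It restores the unconstrained iteration bounds and allows linear growth of both kinds of estimates.

Our bounds count accepted steps, and hence derivative evaluations. Function evaluations carry the additional logarithmic factor of Theorem 6.1(c). The lower bounds concern the class as a whole, and a particular member, such as one using least-squares multipliers, may do better. We have not tested the safeguard numerically.

Two questions remain open here. The first is the exact growth condition for the original algorithms when the multipliers are also unbounded. The second is whether the hypothesis $M_{k+1}/M_k\to1$ can be removed from Theorem 6.1(b).
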